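\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lft}{\mathcal{L}_{\mathrm{ft}}}
\newcommand{\Lpre}{\mathcal{L}_{\mathrm{pre}}}
\newcommand{\Rft}{\mathcal{R}_{\mathrm{ft}}}
\newcommand{\Rpre}{\mathcal{R}_{\mathrm{pre}}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\hv}{\hat v}
\newcommand{\he}{\hat\epsilon}
\newcommand{\bp}{\bar p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}_1}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Overadaptation Beyond the Linear Regime:\\ Weight Ensembling in a One-Layer Attention Model}
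\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the weights of a fine-tuned model with its pre-trained weights can improve it on the fine-tuning task itself. \citet{hao} call this \emph{overadaptation} and explain it in linear regression. There, weight averaging is the same as output averaging, and for Gaussian inputs it improves on tuned ridge regression or early stopping by a factor of at most two. We show that attention behaves very differently.

We fine-tune one softmax attention layer by gradient flow on the square loss of $n$ noisy examples. Each input has a fixed number of tokens, with independent Gaussian keys in $\R^m$ and values in $\R^d$, where $(m\log n)^{10}\le d\le n/(m\log n)^{10}$. The new task has a new rule for selecting a token and a small Gaussian change in the value weights. The initial query is not negatively aligned with the new rule and, for more than two tokens, has norm above a constant.

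In this model, early stopping, weight decay, decay toward the pre-trained weights, distillation, and all convex output ensembles of the resulting models fail to improve on the risk $\sigma^2d/n$ of plain fine-tuning to leading order. This holds under oracle tuning, even if the attention weights learn faster or are penalized less by a factor of up to $(n/d)^{1/50}$. Weight averaging, in contrast, asymptotically attains the Bayes risk and the optimal trade-off between adaptation and forgetting at every fixed positive signal-to-noise ratio. If only the selection rule changes, it has risk $O((m\log n)^4d^{1/3}/n)$ on both tasks, a gain that is polynomial in $d$.
\end{abstract}

\section{Introduction}

A simple way to repair a fine-tuned network is to move its weights part of the way back to the pre-trained ones. This restores robustness in vision models \citep{wise}. \citet{hao} found that it also helps in the supervised fine-tuning of language models. In their experiments the averaged model forgets less, and it scores higher on the fine-tuning benchmark than models trained with either of two tuned weight penalties. They conclude that ensembling treats overadaptation more effectively than regularization does.

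Their theory concerns linear regression, viewed as a linearization of the network. It shows that ensembling lowers the fine-tuning risk of ridge regression when the penalty is below its optimal value. Such a theory has two built-in limits. First, averaging the weights of linear models is the same as averaging their outputs. Second, the possible gain is small. It is at most a factor of two, and it disappears when the pre-trained model is much worse than the fine-tuned one (Proposition~\ref{prop:linear}). Yet that is the situation in which fine-tuning is most needed. This leads to the following question.

\begin{center}
\emph{In a nonlinear network, can weight ensembling achieve something\\ that tuned regularization and output ensembling cannot?}
\end{center}

We answer it for one softmax attention layer with Gaussian tokens and the square loss. The fine-tuning task asks the layer to select a token by a new rule, and to read it with almost the same value weights as before. We analyze joint gradient flow on the finite noisy sample, without linearizing the network.

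Learning the new rule requires very large attention weights. A penalty or stopping time that allows them is too weak to protect the value weights from noise. Weight ensembling multiplies both updates by the same number $\tau$. Large attention weights still select the same token after this multiplication, while the variance of the value weights falls by $\tau^2$.

\subsection{High-level theoretical insights}

Let $d$ be the dimension of the values and $\sigma^2$ the noise variance. Let $\rho$ be the signal-to-noise ratio per coordinate of the change in the value weights. Task 1 is the pre-training task and Task 2 the fine-tuning task. Under Conditions~\ref{cond:dim} and~\ref{cond:init}, on the dimensions and the initial query, we prove the following about Task 2.
\begin{enumerate}
\item (Regularization does not help.) No stopping time, and no combination of the two penalties of \citet{hao} with distillation, gives risk below $(1-o(1))\sigma^2d/n$. Neither does any convex combination of the outputs of such models.
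\item (Weight ensembling is optimal.) For fixed $\rho>0$, plain fine-tuning followed by weight averaging asymptotically attains the Bayes risk.
\item (The gain can be polynomial.) For $\rho=0$ and fixed key dimension, weight averaging improves on all the methods in item 1 by a factor of at least $d^{2/3}$, up to logarithms.
\end{enumerate}
About forgetting, we prove two more statements.
\begin{enumerate}
\item (Regularization does not reduce forgetting.) Once one of the regularized models or output ensembles above has Task 2 risk at most $\sqrt{d/n}$, it has forgotten, to leading order, at least as much as plain fine-tuning.
\item (Weight ensembling traces the optimal trade-off.) For fixed $\rho>0$, varying $\tau$ asymptotically minimizes each fixed positively weighted sum of the two risks, among all algorithms that output weights for the layer.
\end{enumerate}

\begin{table}[ht]
\centering
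\begin{tabular}{lcc}
\toprule
Method & Task 2 & Task 1\\
\midrule
Pre-trained model & $\infty$ & $0$\\
Plain fine-tuning & $1$ & $1+\rho$\\
Regularization and output ensembles & $\ge1$ & $\ge1+\rho$ if $\Lft\le\sqrt{d/n}$\\
Weight ensemble, fixed $\tau\in(0,1]$ & $(1-\tau)^2\rho+\tau^2$ & $\tau^2(1+\rho)$\\
Any algorithm & $\ge\rho/(1+\rho)$ & \\
\bottomrule
\end{tabular}
\caption{Limiting excess risks in units of $\sigma^2d/n$, in the setting of Theorem~\ref{thm}.}
\end{table}

\subsection{Scope of the results}

The lower bound lets the attention weights learn faster, or be penalized less, than the value weights by a factor of up to $(n/d)^{1/50}$. It does not cover a method that is told to freeze or penalize only the value weights, and we expect such a method to do well. The point is that weight ensembling treats the two blocks correctly without being told which is which. We assume $d\ll n$, and we run no experiments.

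\section{Related Works}

\paragraph{Model ensemble.} \citet{wise} interpolate between zero-shot and fine-tuned weights, and \citet{soups} average several fine-tuned models and relate the result to output ensembling. \citet{lin} distinguish weight and output ensembles under distribution shift, in a model where the features learned by each network are prescribed. Our closest predecessor is \citet{hao}. From that paper we take the two-task formulation, the isotropic random difference between tasks, and the two weight penalties. The penalty toward pre-trained weights was studied by \citet{l2sp}, and distillation from the pre-trained model by \citet{lwf}.

\paragraph{Shrinkage in linear models.} The benefit of shrinking a least-squares estimate toward a fixed point goes back to \citet{js}. \citet{ali} and \citet{wu} compare early stopping with ridge regression. \citet{freeman} shows that multiplying the minimum-norm interpolator by a number larger than one can help. The formula $(1-\tau)^2\rho+\tau^2$ below is the classical risk of linear shrinkage. What is new is that a trained attention layer attains it through weight averaging, and does not attain it through the usual regularizers.

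\paragraph{Training dynamics of attention.} Our task is a variant of single-location regression \citep{marion} and is related to sparse token selection \citep{wang}. Those works analyze training on the population loss. That training drives softmax attention toward hard selection has been shown in several settings \citep{tarzanagh,varre}, and \citet{vashisht} study how faster query--key learning sharpens attention. \citet{le} use relative gradient estimates to follow softmax attention on a finite sample in an in-context problem. We use an estimate of the same general kind in Appendix~\ref{app:ens}. \citet{lee} study which blocks of a linear attention model to fine-tune in order to preserve in-context learning. We know of no earlier analysis of the risk along the segment between pre-trained and fine-tuned softmax attention weights.

\section{Motivated by a Limit of the Linear Theory}

Consider linear regression with inputs $\cN(0,\Sigma)$, true parameter $\tth$ and independent centered noise, in any dimension. Let $\mathcal L(v)=(v-\tth)^T\Sigma(v-\tth)$. Starting from a fixed $v_0$, fine-tune to
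\[
v_1=v_0+g(X^TX)X^T(y-Xv_0),\qquad 0\le s\,g(s)\le1,
\]
where $g$ is a fixed function. This covers ridge regression, the ridgeless estimator and early-stopped gradient flow.

\begin{proposition}\label{prop:linear}
Let $L_0=\mathcal L(v_0)$ and $L_1=\E\mathcal L(v_1)$ be positive and finite. For every $\tau\in[0,1]$,
\[
\E\,\mathcal L\big((1-\tau)v_0+\tau v_1\big)\ge\frac{L_0L_1}{L_0+L_1}\ge\frac12\min\{L_0,L_1\}.
\]
\end{proposition}

\begin{proof}
The matrix $M=\E[I-g(X^TX)X^TX]$ is positive semidefinite. It is diagonal in an eigenbasis of $\Sigma$, by the standard argument of flipping the sign of one coordinate. The risk equals $(1-\tau)^2L_0+\tau^2L_1$ plus the cross term $2\tau(1-\tau)(v_0-\tth)^T\Sigma M(v_0-\tth)$, which is therefore nonnegative. Minimize over $\tau$.
\end{proof}

So ensembling improves the fine-tuned model by a factor of at most $1+L_1/L_0$. In the attention model below $L_1/L_0\to0$, and the improvement can nevertheless be polynomial.

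\section{Problem Setup and Notations}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms. Limits are taken as $n\to\infty$. The numbers $T,\sigma,\bar\rho,r_0,s_0$ introduced below are fixed, and constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on them. The quantities $m,d,\rho$ may vary with $n$.

An input $X$ consists of a query token $q$ and $T\ge2$ pairs $(k_j,z_j)$. The keys $k_j\sim\cN(0,I_m)$ and values $z_j\sim\cN(0,I_d)$ are all independent. The query token is one of the basis vectors $q_1,q_2$ of $\R^2$, and it names the task. The network has weights $\vartheta=(W,v)\in\R^{m\times2}\times\R^d$ and output
\[
f_\vartheta(X)=\sum_{j=1}^Ta_j(Wq)\,v^Tz_j,\qquad a_j(w)=\frac{\exp(w^Tk_j)}{\sum_l\exp(w^Tk_l)}.
\]
Let $u_{\rm pre},u\in\R^m$ and $\theta\in\R^d$ be unit vectors. We make the following assumptions.
\begin{enumerate}
\item On Task 1, $q=q_1$ and the regression function is $\theta^Tz_j$, where $j$ maximizes $u_{\rm pre}^Tk_j$.
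\item On Task 2, $q=q_2$ and $y=\tth^Tz_j+\epsilon$, where $j$ maximizes $u^Tk_j$. The noise $\epsilon\sim\cN(0,\sigma^2)$ is independent, with $\sigma>0$.
\item $\tth=\theta+\alpha$, where $\alpha\sim\cN(0,\rho\sigma^2I_d/n)$ is independent of the inputs and noise, and $0\le\rho\le\bar\rho$.
\item The pre-trained weights $\vartheta_0=(W_0,\theta)$ are deterministic and satisfy $\Lpre(\vartheta_0)\le1/n$. The initial query $w_0=W_0q_2$ has $u^Tw_0=r_0$ and $\|w_0-r_0u\|=s_0$.
\end{enumerate}
Here $\Lpre$ and $\Lft$ are the excess mean squared errors on a fresh input from Task 1 and Task 2. Both depend on the training sample and on $\alpha$.

Given $n$ independent examples $(X_i,y_i)$ from Task 2, the fine-tuning objective is
\begin{equation}\label{eq:J}
\begin{aligned}
J(\vartheta)={}&\frac1{2n}\sum_{i=1}^n\Big[(1-\beta)\big(f_\vartheta(X_i)-y_i\big)^2+\beta\big(f_\vartheta(X_i)-f_{\vartheta_0}(X_i)\big)^2\Big]\\
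&+\frac{\lambda_1}2\|\vartheta\|_\nu^2+\frac{\lambda_2}2\|\vartheta-\vartheta_0\|_\nu^2,
\end{aligned}
\end{equation}
where $\|\vartheta\|_\nu^2=\|W\|_F^2/\nu+\|v\|^2$. Training follows
\begin{equation}\label{eq:flow}
\dot W=-\eta\nabla_WJ,\qquad\dot v=-\nabla_vJ,\qquad\vartheta(0)=\vartheta_0 .
\end{equation}
The flow exists for all time because $J$ is smooth and nonnegative.

For $K\ge1$, a \emph{$K$-regularized model} is any point on such a trajectory, or any stationary point of $J$, for any
\[
\lambda_1,\lambda_2\ge0,\qquad\beta\in[0,1],\qquad\eta,\nu\in(0,K].
\]
Let $\mathcal F_K$ be the set of finite convex combinations of the functions $f_\vartheta$ computed by these models. It contains each single model, including the pre-trained one.

\emph{Plain fine-tuning} is the trajectory $\vartheta(t)$ with $\lambda_1=\lambda_2=\beta=0$ and $\eta=1$. Its \emph{weight ensemble} is
\[
\vartheta^\tau(t)=(1-\tau)\vartheta_0+\tau\vartheta(t).
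\]

\paragraph{Motivation for the objective function.} The terms with $\lambda_1$ and $\lambda_2$ are the Norm-Penalty and DiffNorm-Penalty of \citet{hao}. The term with $\beta$ is distillation, the square-loss analogue of a KL penalty. In an otherwise unpenalized linear model it reproduces weight ensembling exactly, with $\tau=1-\beta$. The factors $\eta$ and $\nu$ let the two blocks be treated differently.

\paragraph{Discussion on the setting.} One may read $u$ as an instruction, which says where to look, and $\theta$ as knowledge, which says what to report. Fine-tuning teaches a new instruction and slightly updates the knowledge. The value weights are shared, so changing them causes forgetting. The pre-trained model has $\Lft(\vartheta_0)\asymp1$, because its attention on Task 2 is wrong by a constant amount.

\section{Main Theorems and Interpretations}

Write
\[
\Lambda=m\log n,\qquad\gamma=\frac dn,\qquad\kappa=\frac{\Lambda^6}d,\qquad\tau_*=\frac\rho{1+\rho},
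\]
and normalize the risks as $\Rft=\Lft/(\sigma^2\gamma)$ and $\Rpre=\Lpre/(\sigma^2\gamma)$.

\begin{condition}[dimensions]\label{cond:dim}
$\Lambda^{10}\le d\le n/\Lambda^{10}$.
\end{condition}

\begin{condition}[initial query]\label{cond:init}
$r_0\ge0$, and either $T=2$ or $\|w_0\|\ge R_T$. Here $R_T$ is a constant depending only on $T$.
\end{condition}

\paragraph{Discussion on the conditions.} For fixed $m$, Condition~\ref{cond:dim} allows any $d$ between a power of $\log n$ and $n$ divided by such a power. It implies $\gamma,\kappa\to0$. We have not optimized the exponents. Condition~\ref{cond:init} allows the initial query to be orthogonal to $u$, so the pre-trained model may find the right token no more often than chance. For $T=2$ it also allows $w_0=0$.

\begin{theorem}\label{thm}
Assume Conditions~\ref{cond:dim} and~\ref{cond:init}, and let $K=(n/d)^{1/50}$. With probability tending to one, items 1 and 2 hold uniformly over $f$, $t$ and $\tau$.
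\begin{enumerate}
\item (Regularization and output ensembles do not help.) Every $f\in\mathcal F_K$ satisfies
\[
\Rft(f)\ge1-o(1).
\]
If $\Lft(f)\le\sqrt{d/n}$, then also $\Rpre(f)\ge1+\rho-o(1)$.

\item (Risk of the weight ensemble.) For all $t\ge n^3$ and $\tau\in(0,1]$,
\begin{align*}
\sqrt{\Rft(\vartheta^\tau(t))}&=(1+o(1))\sqrt{(1-\tau)^2\rho+\tau^2}+O\big(\sqrt{\kappa/\tau}\big),\\
\sqrt{\Rpre(\vartheta^\tau(t))}&=(1+o(1))\,\tau\sqrt{1+\rho}+O\big(\sqrt\kappa\big).
\end{align*}

\item (Limits of all algorithms.) Take any algorithm that sees the sample and every parameter of the problem except $\alpha$ and $\tth$. With probability tending to one, its predictor has
\[
\Rft\ge(1-o(1))\,\tau_*.
\]
If it outputs weights $(W,v)$, then for each fixed $\omega\in(0,1)$, with probability tending to one,
\[
\omega\Rft+(1-\omega)\Rpre\ge(1-o(1))\,\omega\tau_*\big(1+(1-\omega)\rho\big).
\]
\end{enumerate}
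\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Since item 1 is uniform, it covers hyperparameters, stopping times and mixture weights chosen with knowledge of the test risks.

\begin{corollary}\label{cor}
Under the same conditions, with probability tending to one, the following hold for all $t\ge n^3$.
\begin{enumerate}
\item If $\rho\gg\kappa^{2/3}$, then $\tau=\max\{\tau_*,\kappa^{1/3}\}$ gives the Bayes risk $\Rft=(1+o(1))\tau_*$.
\item If $\rho>0$ and $\omega\in(0,1)$ are fixed, then $\tau=\omega\tau_*$ attains the second bound of item 3 up to a factor $1+o(1)$.
\item If $\rho=O(\kappa^{2/3})$, then $\tau=\kappa^{1/3}$ gives
\[
\Lft(\vartheta^\tau(t))+\Lpre(\vartheta^\tau(t))\lesssim\frac{\Lambda^4d^{1/3}}n,
\qquad\text{while}\qquad
\inf_{f\in\mathcal F_K}\Lft(f)\ge(1-o(1))\frac{\sigma^2d}n .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Substitute in Theorem~\ref{thm}, using $(1-\tau)^2\rho+\tau^2=\tau_*+(1+\rho)(\tau-\tau_*)^2$.
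\end{proof}

\paragraph{Comparing with previous viewpoints.} Once the attention is correct, item 2 is a bias--variance trade-off of the kind described by \citet{hao}. We also recover their finding that the best coefficient for the sum of the two risks is half the best coefficient for Task 2. The difference lies in which methods can reach this trade-off. In their model, ridge regression, output averaging and weight averaging all move along such a trade-off. Here, every member of $\mathcal F_K$ that learns the task pays the full variance $\sigma^2d/n$.

\section{Proof Sketches of Theorem~\ref{thm}}

Write $w=Wq_2$. Let $p(w)$ be the expected attention mass on the wrong tokens of Task 2, and put $\bp=p+\Lambda/n$ and $p_0=p(w_0)$. Let $\hv$ be the least-squares estimate of $\tth$ computed by an oracle that knows the correct token in each example. Its squared error is about $\sigma^2\gamma$. The next two lemmas hold with probability tending to one, under Conditions~\ref{cond:dim} and~\ref{cond:init}.

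\subsection{Accurate attention forces overfitted values}

\begin{lemma}\label{lem:track}
For every $K\ge1$, every $K$-regularized model satisfies $v=h\hv+\xi$ for some $h\in[0,T]$ and $\xi\in\R^d$ with
\[
|h-1+\beta p_0|\lesssim Kp(w),\qquad\|\xi\|\lesssim\Lambda\sqrt\gamma\,\min\big\{1,\sqrt{K\bp(w)}+\beta\big\}.
\]
\end{lemma}

A small $p$ requires $\|w\|\gtrsim1/p$. This is possible only if the penalties are weak and training has lasted a long time. The problem in $v$ is strongly convex, so by then $v$ has converged. Moreover, attention on wrong tokens is nonnegative, so it cannot cancel in a convex output ensemble. A good output ensemble must therefore put almost all its weight on models with $v\approx\hv$, which gives item 1.

\subsection{Weight ensembling preserves the attention}

\begin{lemma}\label{lem:sharp}
Plain fine-tuning satisfies $p(w(t))\lesssim\Lambda^6/n$ for all $t\ge n^3$.
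\end{lemma}

Let $r=u^Tw$. The population gradient in the direction $u$ is only of order $r^{-2}$, so an additive concentration bound is too weak. We show that the empirical gradient has vanishing \emph{relative} error until $r=n/\Lambda^6$. From then on, monotonicity of the training loss keeps $p$ small.

Interpolation multiplies $p$ by at most $O(1/\tau)$. The attention error of the ensemble is thus $O(\kappa\gamma/\tau)$, and its value weights are close to $(1-\tau)\theta+\tau\hv$. This gives item 2. Item 3 is a calculation with a Gaussian posterior.

\section{Conclusion and Discussion}

In the attention model studied here, weight ensembling does something that early stopping, the usual penalties and output ensembling do not. It keeps the newly learned selection rule and shrinks the value weights by the statistically optimal amount. This suggests an experiment on language models: interpolate the query--key weights and the value weights separately. The mechanism predicts that the loss is insensitive to the first coefficient for heads that fine-tuning has made sharp, and that the gain comes from the second.

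Several questions remain open. We do not know whether the exponent $1/3$ in Corollary~\ref{cor} is tight, or whether Condition~\ref{cond:init} can be relaxed for $T>2$. The proof uses independent keys and values, the square loss and long training. It does not cover $d>n$, where the value weights alone can interpolate the data.

\begin{thebibliography}{99}\small

\bibitem[Ali et~al.(2019)]{ali}
A.~Ali, J.~Z. Kolter, and R.~J. Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS}, 2019.

\bibitem[Freeman(2025)]{freeman}
J.~Freeman. Shrinkage to infinity: Reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206, 2025.

\bibitem[Hao et~al.(2025)]{hao}
Y.~Hao, X.~Pan, H.~Zhang, C.~Ye, R.~Pan, and T.~Zhang. Understanding overadaptation in supervised fine-tuning: The role of ensemble methods. \emph{ICML}, 2025. arXiv:2506.01901.

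\bibitem[James and Stein(1961)]{js}
W.~James and C.~Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.

\bibitem[Le et~al.(2026)]{le}
H.~H. Le, J.~Lok, A.~Nitanda, and Y.~S. Tan. Learning decision-stump thresholds in context: Dynamics of softmax attention. arXiv:2610.07074, 2026.

\bibitem[Lee et~al.(2026)]{lee}
C.~Lee, J.~Sohn, and K.~Lee. Fine-tuning without forgetting in-context learning: A theoretical analysis of linear attention models. arXiv:2602.23197, 2026.

\bibitem[Li et~al.(2018)]{l2sp}
X.~Li, Y.~Grandvalet, and F.~Davoine. Explicit inductive bias for transfer learning with convolutional networks. \emph{ICML}, 2018.

\bibitem[Li and Hoiem(2016)]{lwf}
Z.~Li and D.~Hoiem. Learning without forgetting. \emph{ECCV}, 2016.

\bibitem[Lin et~al.(2024)]{lin}
Y.~Lin, L.~Tan, Y.~Hao, et~al. Spurious feature diversification improves out-of-distribution generalization. \emph{ICLR}, 2024.

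\bibitem[Marion et~al.(2025)]{marion}
P.~Marion, R.~Berthier, G.~Biau, and C.~Boyer. Attention layers provably solve single-location regression. \emph{ICLR}, 2025.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem[Price(1958)]{price}
R.~Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4, 1958.

\bibitem[Tarzanagh et~al.(2023)]{tarzanagh}
D.~A. Tarzanagh, Y.~Li, X.~Zhang, and S.~Oymak. Max-margin token selection in attention mechanism. \emph{NeurIPS}, 2023.

\bibitem[Varre et~al.(2026)]{varre}
A.~Varre, M.~Rofin, and N.~Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

\bibitem[Vashisht and Ramaswamy(2026)]{vashisht}
R.~Vashisht and H.~G. Ramaswamy. Faster query-key learning sharpens attention in self-attention models. arXiv:2608.06776, 2026.

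\bibitem[Vershynin(2012)]{vershynin}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.

\bibitem[Wang et~al.(2024)]{wang}
Z.~Wang, S.~Wei, D.~Hsu, and J.~D. Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. arXiv:2406.06893, 2024.

\bibitem[Wortsman et~al.(2022a)]{wise}
M.~Wortsman, G.~Ilharco, J.~W. Kim, et~al. Robust fine-tuning of zero-shot models. \emph{CVPR}, 2022.

\bibitem[Wortsman et~al.(2022b)]{soups}
M.~Wortsman, G.~Ilharco, S.~Y. Gadre, et~al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. \emph{ICML}, 2022.

\bibitem[Wu et~al.(2025)]{wu}
J.~Wu, P.~L. Bartlett, S.~M. Kakade, J.~D. Lee, and B.~Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

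\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Notation and Excess Risk Decomposition}

In each Task 2 input, swap the selected token into position $1$. This does not change the output of the network. The swap depends only on the keys, so the values remain independent standard Gaussians, independent of the keys. We use this labeling unless we say otherwise. Let $\be=(1,0,\dots,0)\in\R^T$ and
\[
p=\E[1-a_1(w)],\quad B=1-p,\quad A=\E\|a(w)\|^2,\quad B_0=\E[a(w)^Ta(w_0)].
\]
Since $\|a-\be\|_1=2(1-a_1)$,
\begin{equation}\label{eq:AB}
1/T\le A\le1,\qquad1-A\le2p,\qquad|B_0-(1-p_0)|\le2p .
\end{equation}

Let $f=\av{f_\vartheta}$ be a convex combination of networks, where $\av\cdot$ denotes the weighted average. Integrating out the values and applying Jensen's inequality gives
\begin{equation}\label{eq:mix}
\Lft(f)=\E\sum_j\big\|\av{a_jv}-\one_{j=1}\tth\big\|^2\ge\big\|\av{Bv}-\tth\big\|^2+\frac1T\big\|\av{pv}\big\|^2 .
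\end{equation}
For a single network, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:single}
\Big|\sqrt{\Lft(\vartheta)}-\|v-\tth\|\Big|\le\|v\|\big(\E\|a-\be\|^2\big)^{1/2}\le\|v\|\sqrt{2p}.
\end{equation}
Both formulas hold for Task 1, with $\theta$, $Wq_1$ and $u_{\rm pre}$ in place of $\tth$, $w$ and $u$. We write $B'\in[0,1]$ for the Task 1 analogue of $B$.

\subsection{Analysis of the Population Loss}

Constants in this subsection depend only on $T$, except in the last bound of \eqref{eq:pfacts}. Put $r=u^Tw$, $s=\|w-ru\|$ and $R=\|w\|$. In the original labeling the scores are $w^Tk_j=rg_j+sg_j'$, where $g_j=u^Tk_j$ and $g,g'$ are independent standard Gaussian vectors. So $p$ is a function of $(r,s)$, and $A$ is a function of $R$. Let $\varsigma$ be the logistic function and $\phi$ the standard normal density.

\begin{lemma}\label{lem:p}
$p(w)\asymp\E(1-a_1)^2\asymp(1+s)/(1+s+r_+)$. Consequently, for all $w,w'$ and $\tau\in(0,1]$,
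\begin{equation}\label{eq:pfacts}
p(w)\gtrsim\frac1{1+\|w\|},\qquad p(w')\lesssim(1+\|w-w'\|^2)\,p(w),\qquad p\big((1-\tau)w_0+\tau w\big)\lesssim\frac{p(w)}\tau .
\end{equation}
\end{lemma}

\begin{proof}
For $r>0$ we have
\[
1-a_1\le\sum_{j<l}\min\big\{1,\exp(-r|g_j-g_l|+s|g'_j-g'_l|)\big\}.
\]
The sum does not depend on the labeling. In the original labeling $|g_j-g_l|$ has a bounded density, so $p\lesssim(1+s)/r$. Also $p\le1$ for every $r$.

For the lower bound, let $l$ be the token with the second largest $g_l$. The event
\[
\{r_+(g_1-g_l)\le1+s,\ \ g'_l-g'_1\ge1\}
\]
has probability $\gtrsim\min\{1,(1+s)/r_+\}$. On it $w^T(k_l-k_1)\ge-1$, so $1-a_1\ge\varsigma(-1)$. This proves the first claim.

The first two bounds in \eqref{eq:pfacts} follow, because $1+s$ and $1+s+r_+$ each change by a factor $O(1+\|w-w'\|)$ between $w$ and $w'$. The formula also gives $p(\tau w)\lesssim p(w)/\tau$. Combining this with the second bound gives the third.
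\end{proof}

Define
\[
F(w,h)=\tfrac12h^2A(w)-hB(w).
\]
When $\alpha=0$, the Task 2 risk at query $w$ and value weights $h\theta$ is $2F+1$.

\begin{lemma}\label{lem:drift}
There are $c,\varepsilon_0>0$ such that, whenever $1+s\le\varepsilon_0r$ and $|h-1|\le1/5$,
\[
-\partial_rF\ge c/r^2,\qquad\text{and}\qquad\partial_sF\ge c/r\ \text{ if }s\ge4\log T .
\]
\end{lemma}

\begin{proof}
Use the original labeling, and let $G_j=w^Tk_j/R$. Gaussian integration by parts gives
\[
M(R):=\E\sum_ja_jG_j=R\,(1-A(R)).
\]
The function $M$ is nondecreasing, since its derivative is an expected variance. It is at most $M_\infty=\E\max_jG_j$. Also $A'(R)=\E\sum_{j,l}a_ja_l(a_j-a_l)(G_j-G_l)$, and every summand is nonnegative. Therefore
\begin{equation}\label{eq:Aprime}
0<A'(R)\le M_\infty/R^2\qquad(R>0).
\end{equation}
In particular $\partial_rA\le M_\infty/r^2$ and $\partial_sA\ge0$.

Let $Y=\max_{j\ge2}g_j$. By symmetry,
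\[
p=T\,\E[(1-a_1)\one_{g_1>Y}],\qquad M_\infty=T\,\E[g_1\one_{g_1>Y}]=T\,\E\phi(Y).
\]
Write $g_1=Y+x/r$. Then $1-a_1=\varsigma(U-x)$, where
\[
U=\log\sum_{j\ge2}\exp\big(-r(Y-g_j)+s(g'_j-g'_1)\big).
\]
At fixed $g,g'$, the $r$-derivative of $\log((1-a_1)/a_1)$ is at most $-(g_1-Y)$. Differentiating first and then changing variables gives
\begin{align*}
-r^2\partial_rp&\ge T\,\E\int_0^\infty x\,\varsigma'(U-x)\,\phi(Y+x/r)\,dx,\\
r\,\partial_sp&=T\,\E\int_0^\infty\partial_sU\,\varsigma'(U-x)\,\phi(Y+x/r)\,dx .
\end{align*}
We have $|U|\le\log T+2s\|g'\|_\infty$ and $|\partial_sU|\le2\|g'\|_\infty$. The integrals of $\varsigma'(U-x)$ against $1$, $x$ and $x^2$ are $\varsigma(U)$, $\log(1+e^U)$ and $O(1+U^2)$. Put $\chi(s)=\E[\log(1+e^U)\mid g]$. Since $\phi$ is Lipschitz,
\[
-r^2\partial_rp\ge T\,\E[\phi(Y)\chi(s)]-C\varepsilon_0(1+s),\qquad r\,\partial_sp\ge T\,\E[\phi(Y)\chi'(s)]-C\varepsilon_0 .
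\]
Keeping only the term with $g_j=Y$ in $U$ shows that $\chi(s)\ge\max\{\log2,s/\sqrt\pi\}$. Hence
\[
-r^2\partial_rF\ge h\Big[M_\infty\big(\max\{\log2,s/\sqrt\pi\}-h/2\big)-C\varepsilon_0(1+s)\Big].
\]
Because $h/2\le0.6<\log2$, the right side is at least a positive constant for small $\varepsilon_0$.

Finally, $\chi$ is convex and $\chi(0)\le\log T$. For $s\ge4\log T$ this gives $\chi'(s)\ge1/\sqrt\pi-1/4>1/4$. The second claim follows from $\partial_sF\ge h\,\partial_sp$.
\end{proof}

\begin{lemma}\label{lem:pop}
There is $R_T$ such that, under Condition~\ref{cond:init}, the population flow
\begin{equation}\label{eq:pop}
\dot w=-\nabla_wF,\qquad\dot h=B-Ah,\qquad(w,h)(0)=(w_0,1)
\end{equation}
satisfies $\inf_tp(w(t))=0$. In the coordinates $(r,s,h)$ this flow does not depend on $m$ or $n$.
\end{lemma}

\begin{proof}
The last claim follows from rotation invariance. By \eqref{eq:AB}, $0<h\le T$ throughout.

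\emph{Step 1: it suffices to reach $p\le\varepsilon$ for a small constant $\varepsilon$.} The speed of $w$ is bounded. By \eqref{eq:pfacts}, $p$ then stays $O(\varepsilon)$ for a further time $\log(10T)$. During that time $\dot h=1-h+O(\varepsilon)$, so at its end $|h-1|<1/5$. Let $(r_1,s_1)$ be the coordinates at that moment, and let $S_1=\max\{s_1,4\log T\}+1$. Lemma~\ref{lem:p} gives $r_1>0$ and $(1+S_1)/r_1\lesssim\varepsilon$. By Lemma~\ref{lem:drift} and \eqref{eq:AB}, the region
\[
\{r\ge r_1,\ s\le S_1,\ |h-1|\le1/5\}
\]
is invariant, and $\dot r\ge c/r^2$ in it. Thus $r\to\infty$ and $p\to0$.

\emph{Step 2: the case $\|w_0\|\ge R_T$.} Let $\varphi\in[0,\pi/2]$ be the angle between $w$ and $u$, and let $\varrho=\cos\varphi$. In the original labeling, the scores are $RG$ with $G=\varrho g+\sqrt{1-\varrho^2}\,g'$, and $B=\sum_j\E[a_j\one_{g_j=\max g}]$. The gradients of these indicators are supported on the ties $g_j=g_l=\max g$. For $\varrho<1$, Lemma~\ref{lem:price} gives
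\[
\partial_\varrho B=\frac R{2\sqrt\pi}\sum_{j<l}\E\Big[\big(a_j+a_l-(a_j-a_l)^2\big)\one_{g_j=\max g}\ \Big|\ g_j=g_l\Big].
\]
The factor in parentheses is at least $4a_ja_l$.

Let $R\ge1$. With probability $\gtrsim1/R$, the numbers $g'_j,g'_l$ are the two largest coordinates of $g'$ and differ by at most $1/R$. If also $g_j=g_l=\max g$, then $a_ja_l\gtrsim1$. Hence $\partial_\varrho B\gtrsim1$ for $0\le\varrho<1$. As $B=1/T$ at $\varrho=0$, we also get $B\ge1/T$, and therefore $h\ge1/T$.

Since $a_ja_l\le e^{-R|G_j-G_l|}$, we have $|\partial_RB|\lesssim R^{-2}$. Together with \eqref{eq:Aprime}, this shows that while $R\ge1$,
\[
\dot\varphi=-\frac{h\sin\varphi}{R^2}\,\partial_\varrho B\le-\frac{c\sin\varphi}{R^2},\qquad|\dot R|\le\frac C{R^2}.
\]
So $R$ changes by at most $C'/\varepsilon$ before $\varphi\le\varepsilon$. Take $R_T=(C'+1)/\varepsilon$. Then the flow reaches $\varphi\le\varepsilon$ in finite time, with $R\ge1/\varepsilon$. There $p\lesssim\varepsilon$, and Step 1 applies if $\varepsilon$ is small enough.

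\emph{Step 3: the case $T=2$.} Here $B=\E\,\varsigma(\sqrt2(r|N|+sN'))$ for independent standard normals $N,N'$. Thus $\partial_rB>0$, and $\partial_sB\le0$ when $r\ge0$. By \eqref{eq:Aprime}, $\dot r>0$ at $r=0$, and $\dot s<0$ when $r\ge0$ and $s>0$. So $r\ge0$ and $s\le s_0$ throughout. If $r$ is unbounded, we are done.

Otherwise the bounded gradient flow accumulates at a critical point of $F$. At that point $h=B/A>0$, and hence $s=0$ and $r>0$. With $V=r|N|/\sqrt2$,
\[
B=\frac{1+\E\tanh V}2,\qquad A=\frac{1+\E\tanh^2V}2,\qquad h\le\max_{x\ge0}\frac{1+x}{1+x^2}=\frac{1+\sqrt2}2 .
\]
The equation $\partial_rF=0$ then gives
\[
1=h\,\frac{\E[V\tanh V\operatorname{sech}^2V]}{\E[V\operatorname{sech}^2V]}
\le h\,\frac{\int_0^\infty x\tanh x\operatorname{sech}^2x\,dx}{\int_0^\infty x\operatorname{sech}^2x\,dx}
=\frac h{2\log2}<0.88 .
\]
The first inequality holds because $\tanh$ is increasing and the density of $V$ is decreasing. This is a contradiction.
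\end{proof}

\subsection{Term Bounds Estimation}

Let $Z_j\in\R^{n\times d}$ have rows $z_{ij}^T$, so that $y=Z_1\tth+\epsilon$. Define
\[
\hv=(Z_1^TZ_1)^{-1}Z_1^Ty,\qquad\delta=\hv-\tth,\qquad\he=y-Z_1\hv,\qquad x_{ij}=\hv^Tz_{ij}.
\]
All of these are independent of the keys, and $Z_1^T\he=0$. With probability tending to one,
\begin{gather}
\Big\|\frac{Z_j^TZ_l}n-\one_{j=l}I\Big\|+\frac{\|Z_j^T\he\|}n\lesssim\sqrt\gamma,\qquad\|y\|\lesssim\sqrt n,\label{eq:e1}\\
\max_{i,j}\|z_{ij}\|\lesssim\sqrt d,\qquad\max_{i,j}\big(\|k_{ij}\|+|x_{ij}|+|\he_i|\big)\lesssim\sqrt\Lambda,\label{eq:e2}\\
\|\delta\|^2=(1+o(1))\sigma^2\gamma,\quad\|\alpha\|^2=(1+o(1))\rho\sigma^2\gamma,\quad\theta,\alpha,\delta\text{ have pairwise cosines }o(1).\label{eq:e3}
\end{gather}
When $\rho=0$, the cosines involving $\alpha$ are omitted.

To see this, apply Lemma~\ref{lem:gauss} to $[Z_1,\dots,Z_T]$, and note that $Z_j$ is independent of $(\hv,\he)$ for $j\ge2$. Given $Z_1$ and $\alpha$, the variables $\he_i$ and $x_{i1}-\tth^Tz_{i1}$ are centered Gaussians with variance at most $\sigma^2$, and $\delta\sim\cN(0,\sigma^2(Z_1^TZ_1)^{-1})$. The claims then follow from Gaussian and chi-square tail bounds.

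Let $\Phi(w)\in\R^{n\times d}$ have rows $\sum_ja_{ij}(w)z_{ij}^T$, and let $H=\Phi^T\Phi/n$. By \eqref{eq:e1}, $\|\Phi(w)\|\le\sum_j\|Z_j\|\lesssim\sqrt n$ for all $w$.

For a constant $S$, let
\[
\cW_S=\{w:\ s\le S,\ -S\le r\le n/\Lambda^6\}.
\]
On this set $\bp\asymp p\asymp1/(1+\|w\|)\gtrsim\Lambda^6/n$. Complete $u$ to an orthonormal basis $u,u_2,\dots,u_m$. Let $\partial_b$ denote the derivative in $w$ along a vector
\[
b\in\{(1+|r|)u,\ u_2,\dots,u_m\}.
\]
Only the bounds that mention $\cW_S$ have constants depending on $S$.

\begin{lemma}\label{lem:unif}
Fix $S$ and a polynomial $Q$. Let $c_1,\dots,c_n$ be vectors of norm at most one, in any dimension, that are independent of the keys. For a function $\psi$ of the keys $k_i=(k_{ij})_j$ of one example, put
\[
\mathrm{Err}(\psi)=\Big\|\frac1n\sum_i\big(\psi(k_i)-\E\psi\big)c_i\Big\|.
\]
With probability tending to one, the following hold.
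\begin{enumerate}
\item For all $w\in\R^m$, the function $\psi_w=Q(a(w),a(w_0))$ has $\mathrm{Err}(\psi_w)\lesssim\sqrt{\Lambda/n}$. If $Q(\be,\cdot)=0$, then $\mathrm{Err}(\psi_w)\lesssim\sqrt{\bp\Lambda/n}$ and $\E|\psi_w|\lesssim p$.
\item For all $w\in\cW_S$ and all $b,j$, the function $\psi_w=Q(a(w),a(w_0))\,\partial_ba_j(w)$ has
\[
|\psi_w(k_i)|\lesssim\sqrt{\Lambda(1-a_{i1})},\qquad\E|\psi_w|\lesssim\sqrt\Lambda\,p,\qquad\mathrm{Err}(\psi_w)\lesssim\Lambda\sqrt{p/n}.
\]
\item $H(w)\succeq cI$ for all $w\in\R^m$, with a constant $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\psi_w$ to zero when some key has norm above $C\sqrt\Lambda$. For large $C$ this changes each mean by $O(n^{-2})$, and with probability tending to one it changes no sample value.

\emph{A fixed $w$.} In item 1, $|\psi_w|\lesssim1$, and $|\psi_w|\lesssim1-a_1$ if $Q(\be,\cdot)=0$. In item 2, the bound $s\le S$ gives
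\[
|\partial_ba_j|\le\sum_{l\ne j}a_ja_l\,|b^T(k_j-k_l)|\lesssim\sum_{l\ne j}a_ja_l\big(|w^T(k_j-k_l)|+\sqrt\Lambda\big).
\]
For $l\ne j$ we have both $a_ja_l\le1-a_1$ and $a_ja_l\le\exp(-|w^T(k_j-k_l)|)$. Their geometric mean gives the pointwise bound. The second inequality gives the bound on $\E|\psi_w|$, since in the original labeling the score differences are $\cN(0,2\|w\|^2)$. Lemma~\ref{lem:bern} now yields the bounds on $\mathrm{Err}$ with failure probability $2e^{-C'\Lambda}$, for any chosen constant $C'$.

Given the keys, $\Phi(w)$ is distributed as a standard Gaussian matrix whose rows are multiplied by $\|a_i\|\ge T^{-1/2}$. By Lemma~\ref{lem:gauss}, its smallest singular value is $\gtrsim\sqrt n$ except with probability $2e^{-cn}$.

\emph{The ball $\|w\|\le n^{10}$.} Take a union bound over an $n^{-10}$-net of this ball, or of $\cW_S$ for item 2. The net has $e^{O(\Lambda)}$ points. The truncated functions, their means and $p$ are all $O(n^2)$-Lipschitz in $w$. So the bounds extend from the net to the whole set.

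\emph{Larger $w$.} Let $w'$ be the net point nearest to $n^{10}w/\|w\|$. Call an example exceptional for $w'$ if $|w'^T(k_j-k_l)|\le n$ for some $j\ne l$. This has probability $O(n^{-9})$. By a binomial tail bound and a union bound, each such net point has $O(\Lambda)$ exceptional examples.

On every other example, $a(w)$ and $a(w')$ are within $O(e^{-n})$ of the same vertex of the simplex. Passing from $w'$ to $w$ therefore changes the sample averages, the means and $p$ by $O(\Lambda/n)$. Also $\|\Phi(w)-\Phi(w')\|_F^2\lesssim\Lambda d=o(n)$. This proves items 1 and 3 for all $w$.
\end{proof}

We use Lemma~\ref{lem:unif} for a bounded number of choices of $Q$ and $(c_i)$. We work on the intersection of these events with \eqref{eq:e1}--\eqref{eq:e3}.

\begin{lemma}\label{lem:terms}
Let $\Gamma=(Z_1^TZ_1/n-I)\hv$, so that $\|\Gamma\|\lesssim\sqrt\gamma$. For all $w$,
\begin{gather*}
\|H\hv-A\hv-\Gamma\|+\|\Phi^Ty/n-B\hv-\Gamma\|+\|\Phi^T\he\|/n\lesssim\Lambda\sqrt{\gamma\bp},\\
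\|\Phi(w)^T\Phi(w_0)\theta/n-B_0\hv\|\lesssim\Lambda\sqrt\gamma .
\end{gather*}
\end{lemma}

\begin{proof}
We have
\[
H\hv-\hv-\Gamma=\sum_{j,l}\frac1n\sum_i\big(a_{ij}a_{il}-\one_{j=l=1}\big)\,x_{il}z_{ij}.
\]
The vectors $x_{il}z_{ij}$ are independent of the keys and have norm $O(\sqrt{d\Lambda})$. By Lemma~\ref{lem:unif}, replacing their scalar coefficients by expectations costs $O(\Lambda\sqrt{\gamma\bp})$. These expectations are $O(p)$. By \eqref{eq:e1}, the result is $(A-1)\hv+O(p\sqrt\gamma)$.

Next, use the coefficients $a_{ij}-\one_{j=1}$ with the vectors $x_{i1}z_{ij}$ and $\he_iz_{ij}$. The same argument bounds $\Phi^TZ_1\hv/n-B\hv-\Gamma$ and $\Phi^T\he/n=(\Phi-Z_1)^T\he/n$. Their sum is $\Phi^Ty/n-B\hv-\Gamma$.

For the last bound, replace $\theta$ by $\hv$ at a cost of $O(\sqrt\gamma)$, and use the coefficients $a_{ij}(w)a_{il}(w_0)$.
\end{proof}

\subsection{Analysis of Regularization and Output Ensembles}

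\begin{proof}[Proof of Lemma~\ref{lem:track}]
The column $Wq_1$ appears only in its own penalty terms, so we drop those terms from $J$. Put $\lambda=\lambda_1+\lambda_2$. Along \eqref{eq:flow},
\[
\dot v=-(H+\lambda I)v+\frac1n\Phi^T\big((1-\beta)y+\beta\Phi(w_0)\theta\big)+\lambda_2\theta .
\]
Define $h$ by
\begin{equation}\label{eq:h}
\dot h=-(A+\lambda)h+(1-\beta)B+\beta B_0+\lambda_2,\qquad h(0)=1,
\end{equation}
with coefficients evaluated at $w(t)$. By \eqref{eq:AB}, $0\le h\le T$, and $\tilde h=h-1+\beta p_0$ satisfies
\begin{equation}\label{eq:htilde}
\frac{d\tilde h}{dt}=-(A+\lambda)\tilde h+O(p+\lambda).
\end{equation}
The vector $\xi=v-h\hv$ satisfies $\|\xi(0)\|\lesssim\sqrt\gamma$ and $\dot\xi=-(H+\lambda I)\xi+\Xi$, where
\[
\Xi=-h(H\hv-A\hv)+(1-\beta)\Big(\frac{\Phi^Ty}n-B\hv\Big)+\beta\Big(\frac{\Phi^T\Phi(w_0)\theta}n-B_0\hv\Big)+\lambda_2(\theta-\hv).
\]
When we apply Lemma~\ref{lem:terms}, the terms in $\Gamma$ add up to $(1-\beta-h)\Gamma$. Hence
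\begin{equation}\label{eq:force}
\|\Xi\|\lesssim\sqrt\gamma\,\big(|\tilde h|+\lambda\big)+\Lambda\sqrt\gamma\,\big(\sqrt{\bp}+\beta\big).
\end{equation}
Since $H+\lambda I\succeq(c+\lambda)I$, we get $\|\xi\|\lesssim\Lambda\sqrt\gamma$ at all times. This proves the lemma at any time when $Kp$ exceeds a small constant $c_1$.

Now fix $t$, write $p=p(w(t))$, and suppose $Kp\le c_1$. By \eqref{eq:pfacts}, $\|w(t)\|\gtrsim1/p\ge K/c_1$. For small $c_1$ this gives $\|w(t)\|^2\ge8(\|w_0\|^2+K)$. As $J$ does not increase along the flow,
\[
\frac{\lambda\|w(t)\|^2}{8\nu}\le J(\vartheta_0)\le C+\frac\lambda{2\nu}\big(\|w_0\|^2+\nu\big).
\]
The last term is at most half the left side. Therefore $\lambda\lesssim\nu p^2\le Kp^2$ and $J(\vartheta_0)\lesssim1$.

From $\dot J\le-\|\dot w\|^2/\eta$ and the Cauchy--Schwarz inequality, $\|w(t)-w(t')\|^2\lesssim K(t-t')$. So \eqref{eq:pfacts} gives
\begin{equation}\label{eq:past}
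p(w(t'))\lesssim Kp\,(1+t-t'),\qquad0\le t'\le t .
\end{equation}
Since $p_0$ is a positive constant, taking $t'=0$ shows that $1\lesssim Kp(1+t)$. Hence $(1+t')^{-1}\lesssim Kp(1+t-t')$, which controls the exponentially decaying contributions of the initial conditions. Variation of constants in \eqref{eq:htilde} now yields
\[
|\tilde h(t')|\lesssim Kp\,(1+t-t'),\qquad0\le t'\le t .
\]
By \eqref{eq:force} and \eqref{eq:past}, $\|\Xi(t')\|\lesssim\Lambda\sqrt\gamma(\sqrt{K\bp}+\beta)(1+t-t')$. Therefore
\[
\|\xi(t)\|\le e^{-ct}\|\xi(0)\|+\int_0^te^{-c(t-t')}\|\Xi(t')\|\,dt'\lesssim\Lambda\sqrt\gamma\,\big(\sqrt{K\bp}+\beta\big).
\]

It remains to treat stationary points. Let $h\in[0,T]$ be the zero of the right side of \eqref{eq:h}. Then $(H+\lambda I)\xi=\Xi$ and $|\tilde h|\lesssim p+\lambda$. In particular $\|\xi\|\lesssim\Lambda\sqrt\gamma$ and $\|v\|\lesssim1$, and we may again assume $Kp\le c_1$. Note that
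\[
|w^T\nabla_wa_j|\le\sum_la_ja_l|w^T(k_j-k_l)|\le T .
\]
By \eqref{eq:e1} and Cauchy--Schwarz, the data term of $J$ therefore contributes $O(1)$ to $w^T\nabla_wJ$. Stationarity gives $\lambda\|w\|^2-\lambda_2w_0^Tw\lesssim\nu$, so again $\lambda\lesssim Kp^2$. This bounds $\tilde h$, and \eqref{eq:force} then bounds $\xi$.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem~\ref{thm}]
If $\Lft(f)>\sqrt\gamma$, then $\Rft(f)>1$ for large $n$. So assume $\Lft(f)\le\sqrt\gamma$.

Condition~\ref{cond:dim} gives $\Lambda\le\gamma^{-1/10}$. By Lemma~\ref{lem:track}, every model in the combination has $v=h\tth+O(\gamma^{1/4})$. Then \eqref{eq:mix} yields
\[
\av{ph}\lesssim\gamma^{1/4},\qquad|\av h-1|\lesssim\gamma^{1/4}.
\]
Lemma~\ref{lem:track} also gives $(h-1)_+\lesssim Kph$ and $\beta\lesssim|h-1|+Kp$. We obtain in turn
\begin{align*}
\av{|h-1|}&=2\av{(h-1)_+}-(\av h-1)\lesssim K\gamma^{1/4},\\
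\av p&\le\av{ph}+\av{|h-1|}\lesssim K\gamma^{1/4},\\
\av\beta&\lesssim K^2\gamma^{1/4}.
\end{align*}
Recall that $K=\gamma^{-1/50}$. By Lemma~\ref{lem:track} and Jensen's inequality,
\[
\av{\|\xi\|}\lesssim\Lambda\sqrt\gamma\,\big(K\gamma^{1/8}+K^2\gamma^{1/4}\big)\lesssim\gamma^{1/200}\sqrt\gamma .
\]
So both $\av{Bv}$ and $\av{B'v}$ are within $o(\sqrt\gamma)$ of the line $\R\hv$. By \eqref{eq:e3},
\[
\operatorname{dist}(\tth,\R\hv)^2=(1+o(1))\sigma^2\gamma,\qquad\operatorname{dist}(\theta,\R\hv)^2=(1+o(1))(1+\rho)\sigma^2\gamma .
\]
Both claims now follow from \eqref{eq:mix} and its Task 1 version.
\end{proof}

\subsection{Analysis of the Weight Ensemble}\label{app:ens}

For plain fine-tuning, $J=\|\Phi v-y\|^2/(2n)$ and \eqref{eq:h} reads $\dot h=B-Ah$. Lemma~\ref{lem:track} with $K=1$ gives, at all times,
\begin{equation}\label{eq:plain}
v=h\hv+\xi,\qquad|h-1|\lesssim p,\qquad\|\xi\|\lesssim\Lambda\sqrt{\gamma\bp}.
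\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
\emph{Step 1: relative error of the gradient.} Fix $S$ and suppose $w(t)\in\cW_S$. We have
\[
\partial_bJ=\frac1n\sum_i\Big(\sum_la_{il}v^Tz_{il}-x_{i1}-\he_i\Big)\sum_j\partial_ba_{ij}\,v^Tz_{ij}.
\]
Let $\zeta_i=\max_j|\xi^Tz_{ij}|$. By \eqref{eq:e1} and \eqref{eq:plain}, $n^{-1}\sum_i\zeta_i^2\lesssim\Lambda^2\gamma p$. By Lemma~\ref{lem:unif}, $n^{-1}\sum_i(1-a_{i1})\lesssim p$. So replacing $v$ by $h\hv$ changes $\partial_bJ$ by at most a constant times
\[
\frac1n\sum_i\sqrt{\Lambda(1-a_{i1})}\,\big(\sqrt\Lambda\,\zeta_i+\zeta_i^2\big)\lesssim\Lambda^2\sqrt\gamma\,p .
\]

What remains is a bounded number of sums as in item 2 of Lemma~\ref{lem:unif}, multiplied by powers of $h$. Their coefficients are $x_{ij}x_{il}$ or $x_{ij}\he_i$, which are $O(\Lambda)$. Replacing the functions of the keys by their means costs $O(\Lambda^2\sqrt{p/n})=O(p/\Lambda)$. By \eqref{eq:e1} and \eqref{eq:e3},
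\begin{equation}\label{eq:mom}
\frac1n\sum_ix_{ij}x_{il}=\one_{j=l}+O(\sqrt\gamma),\qquad\frac1n\sum_ix_{ij}\he_i=O(\sqrt\gamma).
\end{equation}
The result is therefore
\[
h^2\,\E\sum_ja_j\partial_ba_j-h\,\E\,\partial_ba_1+O(\sqrt{\Lambda\gamma}\,p)=\partial_bF+O(\sqrt{\Lambda\gamma}\,p).
\]
As $\sqrt\gamma\le\Lambda^{-5}$, we have shown $|\partial_bJ-\partial_bF|\lesssim p/\Lambda$ for each $b$. There are $m\le\Lambda$ directions, so
\begin{equation}\label{eq:rel}
\|\nabla_wJ-\nabla_wF\|=o\Big(\frac1{1+|r|}\Big),\qquad|u^T(\nabla_wJ-\nabla_wF)|=o\Big(\frac1{(1+|r|)^2}\Big).
\end{equation}

\emph{Step 2: the attention becomes sharp.} Let $\varepsilon$ be a small constant. By Lemma~\ref{lem:pop}, the population flow has $p\le\varepsilon$ at some time $t_1$ that does not depend on $n$. Let $S$ exceed its largest norm $\|w\|$ on $[0,t_1]$ by $4\log T+2$.

For $0\le h\le T$, the vector field in \eqref{eq:pop} is Lipschitz with a constant depending only on $T$. By \eqref{eq:rel} and Gr\"onwall's inequality, the empirical $(w,h)$ stays within $o(1)$ of the population flow on $[0,t_1]$.

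Let $(r_1,s_1)$ be the empirical coordinates at time $t_1$, and let $S_1=\max\{s_1,4\log T\}+1\le S$. On $\{r\ge r_1,\ s\le S_1\}$ we have $(1+s)/r\lesssim\varepsilon$, and hence $|h-1|\lesssim\varepsilon$ by \eqref{eq:plain}. These two constants do not depend on $S$. So $\varepsilon$ can be chosen in advance such that Lemma~\ref{lem:drift} applies on this region.

With \eqref{eq:rel}, that lemma shows that as long as $r\le n/\Lambda^6$,
\[
\dot r\ge\frac c{2r^2},\qquad\text{and}\qquad\dot s<0\ \text{ when }s\ge4\log T .
\]
The flow therefore stays in the region until $r=n/\Lambda^6$. This happens at a time $t_2\le t_1+O(n^3/\Lambda^{18})\le n^3$, and $p(w(t_2))\asymp\Lambda^6/n$.

\emph{Step 3: it stays sharp.} Let $\Delta=\Phi-Z_1$ and $D=2J-\|\he\|^2/n$. Then $D$ is nonincreasing in $t$, and
\[
D=\frac1n\|\Delta\hv+\Phi(v-\hv)\|^2-\frac2n\he^T\Delta\hv-\frac2n(v-\hv)^T\Phi^T\he .
\]
Suppose $p\ge\Lambda^4/n$. Item 1 of Lemma~\ref{lem:unif} and \eqref{eq:mom} give
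\[
\frac1n\|\Delta\hv\|^2=\E\|a-\be\|^2+o(p),\qquad\frac1n\he^T\Delta\hv=o(p),
\]
since both errors are $O(\sqrt{p\Lambda^3/n}+p\sqrt\gamma)$. By Lemma~\ref{lem:p}, $\E\|a-\be\|^2\asymp p$. By \eqref{eq:plain}, $\|v-\hv\|=O(p)+o(\sqrt p)$. By Lemma~\ref{lem:terms}, $\|\Phi^T\he\|/n=o(\sqrt p)$.

So there is a constant $c_2>0$ such that $D\asymp p$ at every time when $\Lambda^4/n\le p\le c_2$. It follows that $D\lesssim\Lambda^6/n$ for all $t\ge t_2$. By continuity, $p$ can never again reach $C\Lambda^6/n$ if $C$ is a large enough constant.
\end{proof}

\begin{proof}[Proof of item 2 of Theorem~\ref{thm}]
For $t\ge n^3$, Lemma~\ref{lem:sharp} and \eqref{eq:plain} give $p\lesssim\kappa\gamma$ and $\|v-\hv\|\lesssim\sqrt{\kappa\gamma}$. The value weights of the ensemble thus satisfy
\[
v^\tau-\tth=-(1-\tau)\alpha+\tau\delta+O(\sqrt{\kappa\gamma}),\qquad v^\tau-\theta=\tau(\alpha+\delta)+O(\sqrt{\kappa\gamma}).
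\]
By \eqref{eq:pfacts}, its Task 2 query has $p\lesssim\kappa\gamma/\tau$. Plain fine-tuning does not change $Wq_1$, so on Task 1
\[
\E\|a-\be\|^2=\Lpre(\vartheta_0)\le1/n\le\kappa\gamma .
\]
Now apply \eqref{eq:single} to each task, and use \eqref{eq:e3}.
\end{proof}

\subsection{Analysis of Arbitrary Algorithms}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm}]
There is nothing to prove if $\rho=0$. Otherwise, given the data and any internal randomness of the algorithm, $\alpha$ is Gaussian with mean and covariance
\[
\mu=\Big(Z_1^TZ_1+\frac n\rho I\Big)^{-1}Z_1^TZ_1(\hv-\theta),\qquad
\sigma^2\Big(Z_1^TZ_1+\frac n\rho I\Big)^{-1}=\frac{\sigma^2\tau_*}n\big(I+O(\sqrt\gamma)\big).
\]
Let $P$ be the projection onto $\theta^\perp$. By \eqref{eq:e1} and \eqref{eq:e3}, $\|P\mu\|^2=(1+o(1))\rho\tau_*\sigma^2\gamma$.

Conditionally, $\|P(\alpha-\mu)\|^2$ concentrates at $\tau_*\sigma^2\gamma$. The cosine between $P(\alpha-\mu)$ and any fixed vector tends to zero in probability. Hence any vector $\hat b$ computed by the algorithm satisfies, with probability tending to one,
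\begin{equation}\label{eq:post}
\|\hat b-P\alpha\|^2=(1+o(1))\big(\|\hat b-P\mu\|^2+\tau_*\sigma^2\gamma\big).
\end{equation}
For a predictor $f$ of finite risk, take $\hat b=P\,\E_X[f(X)z_1]$. Bessel's inequality gives $\Lft(f)\ge\|\hat b-P\alpha\|^2$, which proves the first bound.

For a network, this vector is $\hat b=BPv$. We may assume $\Rft,\Rpre=O(1)$, since otherwise the second bound holds trivially. By \eqref{eq:mix}, both $Bv$ and $B'v$ are then within $O(\sqrt\gamma)$ of $\theta$. So $B'/B=1+o(1)$, and
\[
\Lpre\ge\|B'Pv\|^2=(1+o(1))\|\hat b\|^2 .
\]
Combine this with \eqref{eq:post} and the inequality
\[
\omega\|\hat b-P\mu\|^2+(1-\omega)\|\hat b\|^2\ge\omega(1-\omega)\|P\mu\|^2 .
\]
The weighted sum of the normalized risks is then at least $(1-o(1))\big(\omega\tau_*+\omega(1-\omega)\rho\tau_*\big)$, as claimed.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Corollary 5.35 in \citealp{vershynin}]\label{lem:gauss}
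Let $Z$ be an $n\times d$ standard Gaussian matrix with $d\le n$, and let $x\ge0$. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt d+x$ of $\sqrt n$.
\end{lemma}

\begin{lemma}[Bernstein's inequality for vectors; \citealp{pinelis}]\label{lem:bern}
Let $Y_1,\dots,Y_n$ be independent centered vectors in a Euclidean space, with $\|Y_i\|\le M$ and $\sum_i\E\|Y_i\|^2\le V$. There is an absolute constant $C$ such that, for each $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big\|\sum_iY_i\Big\|\le C\big(\sqrt{Vx}+Mx\big).
\]
\end{lemma}

\begin{lemma}[\citealp{price}]\label{lem:price}
Let $G,g$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $|\varrho|<1$. Let $f_1$ be smooth and bounded with bounded derivatives, and let $f_2$ be bounded and measurable. Then
\[
\frac{d}{d\varrho}\,\E[f_1(G)f_2(g)]=\E[\nabla f_1(G)^T\nabla f_2(g)],
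\]
where $\nabla f_2$ is understood as a distribution.
\end{lemma}

\end{document}
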